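# How fuzzy partitions lower the sample size of multivariate feature selection: a threshold analysis for independent irrelevant features

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single feature, a fuzzy partition lowers the chance level of a filter score by a modest factor. We determine what fuzziness does when many features are scored jointly. We study fuzzy mutual information and the fuzzy soft discrimination score (FSDS) on product partitions, with $d$ independent and identically distributed irrelevant features and $n=e^{Rd+o(d)}$ observations in each of two classes. For every partition whose membership vector is not confined to a countable set, we find the limiting comparison between candidate features at every rate $R>0$, apart from three boundary values. Above an explicit rate $R_*$, candidates are compared by a deterministic criterion, although the chance score tends to its largest possible value until a strictly higher rate. Below $R_*$, either all scores tie or the winner is random, with a probability given in closed form. Consequently, $R_*$ is the threshold for recovering, by backward ranking, a pure interaction that the terms can detect. For $p$ uniform features, the triangular Low/Medium/High partition succeeds with $n=1.06^p$, whereas its crisp counterpart fails with $n=1.63^p$. If the fuzziness is allowed to grow with $p$, then $n=p^{k+2}$ suffices for such an interaction of order $k$.

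**Keywords:** Fuzzy partition; Multivariate feature selection; Fuzzy mutual information; Sample complexity; Stability; Phase transition

## 1 Introduction

Features that matter only in combination cannot be found by scoring them one at a time. A common remedy is to score a whole set of features on the product of their partitions [2, 3]. The number of cells then grows exponentially. With crisp intervals, every observation soon has a cell to itself, and all large feature sets look perfect.

Rajbongshi, Sathiyaseelan and Khan [1] asked why fuzzy scores select features better than crisp ones, by how much, and when they fail to do so. For one feature they showed that fuzziness lowers the variance of the class profiles, and hence the chance score. They left multivariate and fuzzy-rough measures open. Their analysis suggests that a joint score becomes useful once its chance level is small.

We show that it becomes useful at exponentially smaller sample sizes. What matters is how many pairs of observations from opposite classes contribute to the score. Throughout, the classes are balanced and the irrelevant features are independent and identically distributed. Theorems 1, 2 and 3(a, b) also assume a graded partition (Definition 1) and exclude boundary rates. We make four contributions.

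1. *The criterion that a joint score applies* (Theorem 1). Above a rate $R_*$, candidates are compared by an explicit deterministic criterion. Over a range of rates it is not the population score, because the memberships are raised to a power $s\in[\frac12,1)$.

2. *The law of unstable selection* (Theorem 2). Below $R_*$, either all scores tie or a few pairs of observations decide the ranking. In the second case we compute the probability that one candidate beats another.

3. *The size of the benefit* (Theorems 3 and 4). The rate $R_*$ is the threshold for recovering a pure interaction that the terms can detect. It is strictly below the rate needed by a crisp partition with the same term masses. With fuzziness tuned to the dimension, a polynomial sample size suffices.

4. *Fuzzy-rough dependency* (Proposition 2). With the product t-norm and a non-degenerate similarity, the dependency degree undergoes the same transition, at a rate given by the same formula.

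Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states and proves the results, and Section 5 evaluates them for the triangular partition. Sections 6 and 7 give limitations and conclusions. Two standard proofs are deferred to Appendix A.

## 2 Related work

*Fuzzy and multivariate filters.* Joint mutual information [2], fuzzy information measures [3] and fuzzy-rough dependency [4] are established subset scores. The limits in [1] keep the partition fixed while the sample grows, so they do not cover a growing number of features. Kernel scores are known to detect interactions without listing them [5], and Theorem 4 is a result of that kind for the plug-in profile scores.

*Random codes.* A strong fuzzy partition is a Markov kernel [1], so a sample of irrelevant features is a random code for a memoryless channel. Our rates come from that theory. The function $Z$ below and the bound built from it are Gallager's [6]. The case $R>I$ of Theorem 1 is the soft covering lemma [7]; see [8] for its use in entropy estimation. The rate $R_*$ corresponds to the point where typical and average error exponents meet [9, 10], and Truong et al. [11] proved concentration of the exponent. Exponents cannot rank features, because a candidate changes the relevant quantity only by a constant factor. Theorems 1 and 2 identify that factor.

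*Sums of random exponentials.* Domination of a sum by a few terms is the freezing transition of the random energy model [12, 13]. Biroli and Mézard [14] found it for a kernel density estimate at one point in high dimension. Our scores are nonlinear functions of two such estimates, summed over exponentially many dependent cells.

## 3 Setting and the scores

Let $\mu_1,\dots,\mu_T\ge0$ with $\sum_\tau\mu_\tau=1$ be a strong fuzzy partition. Let $X,X'$ be independent with law $P$, and assume $m_\tau=\mathrm E\mu_\tau(X)>0$. For $t\in\{1,\dots,T\}^d$ put $\mu_t(x)=\prod_j\mu_{t_j}(x_j)$. Other quantities indexed by $t$ are likewise products over coordinates. Constants $c,C>0$ do not depend on $n$ or $d$.

**Definition 1 (graded partition).** The partition is *graded* if the law of the vector $\mu(X)$ is not concentrated on a countable set.

Triangular and non-crisp trapezoidal partitions of a feature with a positive density are graded.

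**Definition 2 (candidates and impurity).** Each class $c\in\{0,1\}$ has $n$ independent observations $(X_i^c,U_i^c)$, and the two samples are independent. The *background* $X_i^c$ has law $P^{\otimes d}$ and is independent of $U_i^c$. The *candidate* $U$ is a fixed feature or group of features, with arbitrary class-conditional laws and its own finite strong partition $(\nu_u)$. Put

$$A^c_{tu}=\sum_{i=1}^n\mu_t(X_i^c)\,\nu_u(U_i^c),\qquad J(U)=\sum_{t,u}\varphi(A^1_{tu},A^0_{tu}).$$

We write $J(\emptyset)$ when $\nu$ has a single term.

For $\varphi(a,b)=\min(a,b)$, the FSDS of [1] equals $2-2J/n$. For $\varphi(a,b)=(a+b)\log(a+b)-a\log a-b\log b$, fuzzy mutual information (MI) equals $\log2-J/(2n)$. In both cases a smaller $J$ means a higher score.

Both functions $\varphi$ are symmetric, nondecreasing, concave, homogeneous of degree one and zero on the axes. They are therefore superadditive in the pair $(a,b)$ and subadditive in each argument. They also satisfy $\varphi(a,b)\le C_sa^sb^{1-s}$ for $0<s<1$, and

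$$\varphi(a,b)=c_\zeta\int_0^\infty\operatorname{Re}\big[(1-e^{-\zeta\lambda a})(1-e^{-\bar\zeta\lambda b})\big]\frac{d\lambda}{\lambda^2},\tag{1}$$

where $(\zeta,c_\zeta)=(1,1)$ for MI and $(\mathrm i,1/\pi)$ for FSDS.

**Definition 3 (overlap and rates).** For a density $f$ with respect to $P$ or $P\otimes P$, write $\operatorname{Ent}f=\mathrm E f\log f$. The *overlap* of two values is $B(x,x')=\sum_\tau\sqrt{\mu_\tau(x)\mu_\tau(x')}$. For $\alpha>0$ put

$$K_\alpha=\frac{B^\alpha}{\mathrm EB^\alpha},\qquad R_*=\tfrac12\operatorname{Ent}K_1,\qquad R_0=-\tfrac12\log\Pr(B>0).$$

For $s>0$ put $z_\tau(s)=\mathrm E\mu_\tau(X)^s$ and

$$Z(s)=\sum_\tau z_\tau(s)^{1/s},\quad q_\tau=\frac{z_\tau(s)^{1/s}}{Z(s)},\quad w_\tau=\frac{\mu_\tau^s}{z_\tau(s)},\quad r(s)=\sum_\tau q_\tau\operatorname{Ent}w_\tau.$$

Finally, $I=r(1)$ and $R_{\rm crisp}=-\frac12\log\sum_\tau m_\tau^2$.

Thus $I$ is the Shannon entropy of the term masses minus the mean Shannon entropy of $\mu(X)$.

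**Proposition 1 (order of the rates).** *Let the partition be graded.*

*(a) The function $r$ is continuous and strictly increasing, and $\frac{d}{d\gamma}\log Z(1/\gamma)=-r(1/\gamma)$.*

*(b) The map $\alpha\mapsto\frac12\operatorname{Ent}K_\alpha$ is an increasing homeomorphism of $(0,1]$ onto $(R_0,R_*]$. The marginal density $h_\alpha$ of $K_\alpha$ satisfies $\operatorname{Ent}h_\alpha<\frac12\operatorname{Ent}K_\alpha$.*

*(c) The density $K=\sum_\tau q_\tau w_\tau\otimes w_\tau$ satisfies $\operatorname{Ent}K<2r(s)$, and it equals $K_1$ when $s=\frac12$.*

*(d) $R_0<R_*<r(\frac12)<I$ and $R_*<R_{\rm crisp}$.*

We also need a version of Stone's local limit theorem [15]. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density.

**Lemma 1 (local limit).** *Suppose that $S_d/\sqrt d\to N(0,\sigma^2)$ in law, with $\sigma>0$. Suppose that for each $A$ there is $c>0$ such that $|\mathrm Ee^{\mathrm i\omega S_d}|\le e^{-cd\omega^2}$ for $|\omega|\le A$ and large $d$. Let $F_d\to F$ locally uniformly, with $F$ continuous and $|F_d(y)|\le Ce^{-c|y|}$. Then*

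$$\sup_y\Big|\sqrt d\,\mathrm EF_d(S_d+y)-\phi_\sigma(y/\sqrt d)\int F\Big|\to0,\qquad\sup_y\Pr(y\le S_d\le y+1)=O(d^{-1/2}).$$

The condition on characteristic functions will be checked as follows. If a non-lattice variable with finite variance has characteristic function $\chi$, then $(1-|\chi(\omega)|^2)/\omega^2$ extends to a continuous positive function. It is therefore bounded below on compact sets.

## 4 Fuzziness as overlap between observations

In Sections 4.1, 4.2 and 4.5, $d\to\infty$ and $d^{-1}\log n\to R\in(0,\infty)$.

### 4.1 Ranking above the threshold

Define $s=s(R)$ by

$$s=\tfrac12\ \text{ if }R\le r(\tfrac12),\qquad r(s)=R\ \text{ if }r(\tfrac12)<R<I,\qquad s=1\ \text{ if }R>I.$$

Let $\varphi_1=\varphi$. For $s<1$ let

$$\varphi_s(a,b)=\begin{cases}(a+b)^{1/s}-a^{1/s}-b^{1/s}&\text{for MI},\\ \operatorname{Re}\big[(ae^{\mathrm i\pi s/2}+be^{-\mathrm i\pi s/2})^{1/s}\big]&\text{for FSDS}.\end{cases}$$

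For both scores, $\varphi_{1/2}(a,b)=2ab$.

**Theorem 1 (limiting criterion).** *Let the partition be graded, $R>R_*$ and $R\ne I$. Put*

$$\Lambda_s(U)=\frac1{\varphi_s(1,1)}\sum_u\varphi_s\big(\mathrm E\nu_u(U^1)^s,\ \mathrm E\nu_u(U^0)^s\big).$$

*For each $\varepsilon>0$ there is $c>0$ such that, for large $d$,*

$$\Pr\Big(\Big|\frac{J(U)}{\mathrm EJ(\emptyset)}-\Lambda_s(U)\Big|>\varepsilon\Big)\le e^{-cd}.$$

*If $R<I$, then also $\mathrm EJ(U)/n\to0$. In that case the score of every candidate, relevant or not, tends to its largest possible value.*

*Proof.* Assume first that $R<I$, so $\frac12\le s<1$. Put

$$f(t,\lambda)=n\,\mathrm E\big(1-e^{-\lambda\mu_t(X)}\big),\qquad N_d=\sum_t\int_0^\infty(f\wedge1)^2\frac{d\lambda}{\lambda^2},\qquad G_d=n^{1/s}Z(s)^d,$$

and $v=\log\lambda+\sum_j(\log z_{t_j})'(s)$. Call a sequence $(t,\lambda)$, indexed by $d$, *central* if the frequencies of the terms in $t$ tend to $q$ and $v=o(d)$.

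*Step 1: central sequences.* Let $Y\ge0$ be a fixed bounded variable independent of $X$, and let $\zeta\in\{1,\pm\mathrm i\}$. We claim that along a central sequence

$$n\,\mathrm E\big(1-e^{-\zeta\lambda Y\mu_t(X)}\big)=(\zeta^s\,\mathrm EY^s+o(1))f,\qquad f=n\lambda^sz_t(s)e^{o(d)}=ne^{-dr(s)+o(d)}.\tag{2}$$

Since the partition is graded, some $\log\mu_\tau(X)$ is non-lattice on $\{\mu_\tau>0\}$. In particular, $\sum_\tau q_\tau(\log z_\tau)''>0$. We can therefore choose $s_d\to s$ so that $S_d=\log(\lambda\mu_t(X))$ has mean zero under the density $\mu_t^{s_d}/z_t(s_d)$. Under this density $S_d$ is a sum of independent variables with bounded third moments, and Lemma 1 applies. The left side of the first identity in (2) equals

$$n\lambda^{s_d}z_t(s_d)\,\tilde{\mathrm E}F_d(S_d),\qquad F_d(y)=e^{-s_dy}\,\mathrm E\big(1-e^{-\zeta Ye^y}\big),$$

where $\tilde{\mathrm E}$ is the tilted expectation. The limit of $F_d$ has integral $\zeta^s\,\mathrm EY^s\,\Gamma(1-s)/s$. Comparison with the case $Y=\zeta=1$ proves (2).

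*Step 2: central points carry $N_d$.* Either $s=\frac12$ and $R\le r(s)$, or $R=r(s)$. In both cases (2) gives, along central sequences,

$$(f\wedge1)^2=f^{1/s}e^{o(d)}=G_d\,q_t\,\lambda\,e^{o(d)}.$$

Sum over the $t$ whose frequencies are nearest to $q$, which have total $q_t$-mass $e^{-o(d)}$, and integrate over $|v|\le1$. This gives

$$N_d\ge G_de^{-o(d)}.\tag{3}$$

For all $(t,\lambda)$ we have $(f\wedge1)^2\le f^{1/s}$, and $f\le n\lambda^{s'}z_t(s')$ for $0<s'\le1$. Take $s'=s-\eta\operatorname{sgn}v$ with $\eta>0$ small. Taylor expansion gives

$$(f\wedge1)^2\frac{d\lambda}{\lambda^2}\le G_d\,q_t\,e^{-\eta|v|+Cd\eta^2}\,dv.$$

With $\eta=d^{-1/2}$, this shows that $N_d\le C\sqrt d\,G_d$. It also shows that the $t$ with frequencies more than $\delta$ from $q$ contribute at most $G_de^{-c(\delta)d}$. With $\eta$ a small multiple of $\delta$, the same bound holds for the region $|v|>\delta d$.

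Let $\delta\to0$ slowly. By (3), we obtain sets $\mathcal C_d$ that carry a fraction $1-o(1)$ of $N_d$ and on which (2) holds uniformly.

*Step 3: a scaling argument.* Let $\mathcal H$ consist of the functions $H$ for which $H(y)/(y\wedge1)^2$ extends continuously to $[0,\infty]$. For such $H$,

$$\mathcal L_d(H):=\frac1{N_d}\sum_t\int H(f)\frac{d\lambda}{\lambda^2}=\int\frac{H(y)}{(y\wedge1)^2}\,\pi_d(dy)$$

for a probability measure $\pi_d$ on $[0,\infty]$. Let $\pi$ be a subsequential limit, and let $\mathcal L$ be the corresponding functional.

Fix $a>0$. Replacing $f(t,\lambda)$ by $f(t,a\lambda)$ multiplies $\mathcal L_d(H)$ by exactly $a$. By concavity, the ratio $f(t,a\lambda)/f(t,\lambda)$ lies between $1$ and $a$. By (2) it tends to $a^s$ uniformly on $\mathcal C_d$. Hence

$$\mathcal L\big(H(a^s\,\cdot)\big)=a\,\mathcal L(H)\qquad\text{for all }H\in\mathcal H.$$

This is an equality of finite measures on $[0,\infty]$, and we read it on three parts.

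- At $\infty$ it gives $\pi\{\infty\}=a\,\pi\{\infty\}$, so $\pi\{\infty\}=0$.
- At $0$ it gives $a^{2s}\pi\{0\}=a\,\pi\{0\}$, so $\pi\{0\}=0$ unless $s=\frac12$.
- On $(0,\infty)$ it forces $\pi(dy)$ to be a multiple of $(y\wedge1)^2y^{-1-1/s}dy$. For $s=\frac12$ this measure is infinite, so the multiple is zero.

The limit is thus unique. We have $\mathcal L(H)=\lim_{y\to0}H(y)/y^2$ if $s=\frac12$, and $\mathcal L(H)=c\int_0^\infty H(y)y^{-1-1/s}dy$ if $s>\frac12$.

*Step 4: the mean.* Write $\mathrm Ee^{-\zeta\lambda A^1_{tu}}=(1-x/n)^n$, where $x$ is the left side of the first identity in (2) with $Y=\nu_u(U^1)$. Everywhere, $|x|\le Cf$ and $|1-x/n|\le1$. Hence $|1-\mathrm Ee^{-\zeta\lambda A^1_{tu}}|\le C(f\wedge1)$.

On $\mathcal C_d$ we have $f/n\to0$. Since $\operatorname{Re}\zeta^s>0$, (2) gives, uniformly on $\mathcal C_d$,

$$1-\mathrm Ee^{-\zeta\lambda A^1_{tu}}=1-e^{-a_u\zeta^sf}+o(f\wedge1),\qquad a_u=\mathrm E\nu_u(U^1)^s.$$

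The same holds for class 0, with $\bar\zeta$ and $b_u=\mathrm E\nu_u(U^0)^s$. By (1) and the independence of the samples,

$$\frac{\mathrm EJ(U)}{N_d}\to c_\zeta\sum_u\mathcal L\Big(\operatorname{Re}\big[(1-e^{-a_u\zeta^sy})(1-e^{-b_u\bar\zeta^sy})\big]\Big).$$

For $s=\frac12$ the summand is $a_ub_u$. For $\gamma=1/s\in(1,2)$ we use

$$\int_0^\infty(1-e^{-ay})(1-e^{-by})\,y^{-1-\gamma}dy=\Gamma(-\gamma)\big[(a+b)^\gamma-a^\gamma-b^\gamma\big],$$

valid for $\operatorname{Re}a,\operatorname{Re}b\ge0$. In either case the summand is a fixed positive multiple of $\varphi_s(a_u,b_u)$. Thus $\mathrm EJ(U)/\mathrm EJ(\emptyset)\to\Lambda_s(U)$, and $\mathrm EJ(\emptyset)$ is of order $N_d$.

By Proposition 1(a), $\log Z(s)<-(1/s-1)R$. So $G_d/n$ is exponentially small, and $\mathrm EJ(U)/n\to0$.

*Step 5: concentration.* Let $\Delta_i\ge0$ be the decrease in $J(U)$ when observation $i$ is removed. The $i$th martingale difference of $J(U)$ equals that of $\Delta_i$. For $1<\kappa\le2$, the von Bahr–Esseen inequality [16] states that $\mathrm E|\sum D_i|^\kappa\le2\sum\mathrm E|D_i|^\kappa$ for martingale differences $D_i$. Hence $\mathrm E|J-\mathrm EJ|^\kappa\le C\sum_i\mathrm E\Delta_i^\kappa$.

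Take $i$ in class 1; class 0 is symmetric. By subadditivity, the bound $\varphi\le Ca^sb^{1-s}$ and the inequality $y^{1/s-1}\le1+y$,

$$\Delta_i\le C\sum_t\mu_t(X_i^1)^s\Big(\sum_j\mu_t(X_j^0)^s\Big)^{1/s-1}\le\frac{CG_d}n\Big[h^{\otimes d}(X_i^1)+\frac1n\sum_jK^{\otimes d}(X_i^1,X_j^0)\Big].$$

Here $K$ is the density in Proposition 1(c) and $h$ is its marginal. Independent $Y_j\ge0$ satisfy $\mathrm E(\sum Y_j)^\kappa\le(\sum\mathrm EY_j)^\kappa+\sum\mathrm EY_j^\kappa$. Applying this conditionally on $X_i^1$ gives

$$\mathrm E|J-\mathrm EJ|^\kappa\le CG_d^\kappa\Big[n^{1-\kappa}(\mathrm Eh^\kappa)^d+n^{2-2\kappa}(\mathrm EK^\kappa)^d\Big].\tag{4}$$

If $s=\frac12$, then $\operatorname{Ent}K=2R_*<2R$. Otherwise $\operatorname{Ent}K<2r(s)=2R$. In both cases $\operatorname{Ent}h\le\frac12\operatorname{Ent}K<R$. These entropies are the derivatives of $\log\mathrm EK^\kappa$ and $\log\mathrm Eh^\kappa$ at $\kappa=1$, so the bracket in (4) is exponentially small for $\kappa$ near 1. Markov's inequality, (3) and Step 4 complete the case $R<I$.

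*Step 6: the case $R>I$.* By Proposition 1(a), there is $\kappa\in(1,2]$ with $\log Z(\kappa)<(1-1/\kappa)R$. The von Bahr–Esseen inequality gives, for either class,

$$\frac1n\sum_{t,u}\mathrm E|A_{tu}-\mathrm EA_{tu}|\le Cn^{1/\kappa-1}Z(\kappa)^d,$$

which is exponentially small. By continuity and homogeneity, for every $\delta>0$,

$$|\varphi(a,b)-\varphi(a',b')|\le\delta(a+b+a'+b')+C_\delta(|a-a'|+|b-b'|).$$

Hence $J(U)/n$ is arbitrarily close to $\sum_u\varphi(\mathrm E\nu_u(U^1),\mathrm E\nu_u(U^0))$, except with exponentially small probability. Likewise $\mathrm EJ(\emptyset)/n\to\varphi(1,1)$. □

For $R_*<R\le r(\frac12)$, both scores therefore rank candidates by

$$\Lambda_{1/2}(U)=\sum_u\mathrm E\sqrt{\nu_u(U^1)}\ \mathrm E\sqrt{\nu_u(U^0)}.$$

In effect, the irrelevant background applies Zadeh's dilation $\nu\mapsto\sqrt\nu$ [17] to each term of the candidate.

### 4.2 Ranking below the threshold

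If $R<R_0$, the expected number of opposite-class pairs with positive overlap is $n^2\Pr(B>0)^d\to0$. All impurities are then zero with probability tending to one.

For the remaining range, take independent observations $U^1,U^0$ from the two classes and put $\beta(U)=\sum_u\sqrt{\nu_u(U^1)\nu_u(U^0)}$.

**Theorem 2 (law of unstable selection).** *Let the partition be graded and $R_0<R<R_*$. Define $\alpha\in(0,1)$ by $\operatorname{Ent}K_\alpha=2R$. Then, jointly for finitely many candidates that are jointly independent of the background,*

$$\frac{J(U)}{J(\emptyset)}\to\frac{\sum_l\Gamma_l^{-1/\alpha}\beta_l(U)}{\sum_l\Gamma_l^{-1/\alpha}}\qquad\text{in law}.$$

*Here $(\Gamma_l)$ is a unit-rate Poisson process on $(0,\infty)$, and the $\beta_l$ are independent copies of $\beta$, independent of $(\Gamma_l)$. If $\Delta=\beta(U')-\beta(U)$ is not almost surely zero, then*

$$\Pr\big(J(U)<J(U')\big)\to\frac12+\frac1{\pi\alpha}\arctan\Big(\frac{\mathrm E[\operatorname{sgn}(\Delta)|\Delta|^\alpha]}{\mathrm E|\Delta|^\alpha}\tan\frac{\pi\alpha}2\Big).\tag{5}$$

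*Proof.* Define the contribution of a pair by

$$W_{ij}=\sum_{t,u}\varphi\big(\mu_t(X_i^1)\nu_u(U_i^1),\ \mu_t(X_j^0)\nu_u(U_j^0)\big).$$

For any set $\mathcal M$ of pairs with no observation in common, superadditivity and subadditivity give

$$\sum_{(i,j)\in\mathcal M}W_{ij}\le J(U)\le\sum_{i,j}W_{ij}.\tag{6}$$

*Step 1: the largest overlaps.* Choose $\alpha_d\to\alpha$ with $d\operatorname{Ent}K_{\alpha_d}=\log(n^2/\sqrt d)$. Let $Q$ be the law of a pair with density $K_{\alpha_d}^{\otimes d}$. Put $V=B^{\otimes d}/c_d$, where $c_d$ is chosen so that $\mathrm E_Q\log V=0$. Then $K_{\alpha_d}^{\otimes d}=V^{\alpha_d}n^2/\sqrt d$. So for every function $\Psi\ge0$ of the pair that vanishes when $V=0$,

$$n^2\,\mathrm E\Psi=\sqrt d\;\mathrm E_Q[V^{-\alpha_d}\Psi].\tag{7}$$

The support of $\mu(X)$ has a non-isolated point, so $\Pr(1-\varepsilon<B<1)>0$ for every $\varepsilon>0$. Hence $\log B$ is non-lattice, and Lemma 1 applies to $\log V$ under $Q$. It follows that $n^2\Pr(V\in dy)\to cy^{-1-\alpha}dy$ vaguely on $(0,\infty)$, and that for $\varepsilon<1$

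$$n^2\Pr(V>1/\varepsilon)\le C\varepsilon^{\alpha_d},\qquad n^2\,\mathrm E[V;V<\varepsilon]\le C\varepsilon^{1-\alpha_d}.\tag{8}$$

*Step 2: the contribution of one pair.* Given one coordinate $(x,x')$ with $B>0$, draw $\tau$ with probability $\pi_\tau=\sqrt{\mu_\tau(x)\mu_\tau(x')}/B$. Put $\xi=\log(\mu_\tau(x)/\mu_\tau(x'))$, and write $\mathrm E'$ for expectation over the draw. Let $L$ be the sum of independent such variables over the $d$ coordinates. For $a,b\in[0,1]$, homogeneity gives

$$\sum_t\varphi(a\mu_t(x),b\mu_t(x'))=c_dV\,\mathrm E'\varphi(ae^{L/2},be^{-L/2}).\tag{9}$$

For one coordinate put $\bar\xi=\mathrm E'\xi$ and $v_\omega=(1-|\mathrm E'e^{\mathrm i\omega\xi}|^2)/\omega^2$, with $v_0=\operatorname{Var}'\xi$. We use three facts.

- Since $|\xi|\le2\log(1/(\pi_\tau B))$, the variable $\mathrm E'|\xi|^3$ has bounded moments of every order under $K_{\alpha_d}$.
- The function $\omega\mapsto v_\omega$ is Lipschitz with constant $C\,\mathrm E'|\xi|^3$.
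- The $K_\alpha$-mean of $v_\omega$ is positive for every $\omega$. Indeed, in a graded partition some ratio of two positive memberships has a law with a non-atomic part.

Call a pair *regular* if the coordinate averages of $\bar\xi^2$, $\mathrm E'|\xi|^3$ and $v_\omega$, for all $|\omega|\le1/\delta_d$, are within $\delta_d$ of their $K_\alpha$-means. For a fixed tolerance, a fourth-moment bound on a finite net of $\omega$ gives failure probability $O(d^{-2})$. So if $\delta_d\to0$ slowly, then $Q(\text{irregular})=o(1/d)$.

Along any sequence of regular pairs, $L-\mathrm E'L$ satisfies the hypotheses of Lemma 1, with $\sigma^2$ the $K_\alpha$-mean of $v_0$. Hence, uniformly over regular pairs and $a,b\in[0,1]$, the quantity (9) equals

$$\frac{c_d}{\sqrt d}\,V\big(\sqrt{ab}\,\Theta+o(1)\big),\qquad\Theta=\phi_\sigma\Big(\frac{\mathrm E'L}{\sqrt d}\Big)\int\varphi(e^{y/2},e^{-y/2})\,dy.\tag{10}$$

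Exchanging $x$ and $x'$ in one coordinate reverses the sign of $\bar\xi$ there. It preserves $V$, regularity and the law of the pair. Given the unordered coordinate pairs, $\mathrm E'L$ is thus a sum with independent fair signs. By Lyapunov's theorem, the conditional law of $\Theta$ converges, uniformly over regular pairs, to a fixed law $\vartheta$ on a bounded subset of $(0,\infty)$.

*Step 3: the Poisson limit.* Write $h=h_{\alpha_d}^{\otimes d}$. By Proposition 1(b) and Chebyshev's inequality, there is $\delta>0$ such that $h>ne^{-\delta d}$ has probability $O(1/d)$ under either marginal of $Q$.

*Retain* a pair if it is regular, $\varepsilon\le V\le1/\varepsilon$, and $h\le ne^{-\delta d}$ at both of its observations. By (7) and Step 2, the mean measure of the retained points $(V,\Theta)$ tends to $cy^{-1-\alpha}dy\otimes\vartheta$, restricted to $\varepsilon\le y\le1/\varepsilon$. Markov's inequality gives

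$$\Pr(V_{ij}\ge\varepsilon\mid X_i^1)\le\varepsilon^{-\alpha_d}h(X_i^1)\sqrt d/n^2,$$

and similarly given $X_j^0$. So the expected number of couples of retained pairs that share an observation is $O(\sqrt d\,e^{-\delta d})$.

Each pair is independent of all pairs disjoint from it. The Chen–Stein bound [18] states that the error of Poisson approximation is at most a constant times the sum of two terms. One is the expectation just bounded. The other is the sum of products of retention probabilities over intersecting pairs, which is $O(1/n)$. The retained points therefore converge to a Poisson process. With probability tending to one the retained pairs are disjoint, so their candidate values are independent.

*Step 4: the remaining pairs.* Measure $W_{ij}$ in units of $c_d/\sqrt d$.

- By (8), pairs with $V>1/\varepsilon$ occur with probability $O(\varepsilon^{\alpha_d})$.
- By (8) and (10), regular pairs with $V<\varepsilon$ contribute $O(\varepsilon^{1-\alpha_d})$ in expectation.
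- By (7) and (9), irregular pairs with $V\le1/\varepsilon$ contribute at most $C_\varepsilon\,d\,Q(\text{irregular})=o(1)$ in expectation.
- By (7), pairs excluded only because of $h$ occur with probability $o(1)$.

Apply (6) and (10), let $d\to\infty$, and then let $\varepsilon\to0$. This gives $\sqrt d\,J(U)/c_d\to\sum_lV_l\Theta_l\beta_l(U)$, jointly over the candidates and $\emptyset$. The points $V_l\Theta_l$ form a Poisson process with intensity proportional to $y^{-1-\alpha}dy$. They are therefore distributed as a constant multiple of $(\Gamma_l^{-1/\alpha})$, which proves the first claim.

The series $\sum_l\Gamma_l^{-1/\alpha}\Delta_l$ is strictly $\alpha$-stable with skewness $b=\mathrm E[\operatorname{sgn}(\Delta)|\Delta|^\alpha]/\mathrm E|\Delta|^\alpha$ [19, Section 1.4]. Such a variable has no atoms and is positive with probability $\frac12+(\pi\alpha)^{-1}\arctan(b\tan\frac{\pi\alpha}2)$ [20]. This is (5). □

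### 4.3 The threshold for recovering an interaction

Consider $p$ features whose class-conditional laws are $(1\pm g)P^{\otimes p}$. Suppose that $|g|<1$, that $g$ is a fixed function of the first $k$ coordinates, and that $g$ integrates to zero in each of them. We call this a *pure interaction*: a set of features carries information about the class only if it contains all $k$.

Let $J_j$ be the impurity of the set of all features except $j$. *Backward ranking* selects the $k$ features whose removal lowers the score most. It *succeeds* if $\min_{j\le k}J_j>\max_{j>k}J_j$. We say that the terms *detect $g$ at power $s$* if $\mathrm E[g\,\mu_u^s]\ne0$ for some $u\in\{1,\dots,T\}^k$.

**Theorem 3 (recovery threshold).** *Consider a pure interaction, with $p\to\infty$ and $p^{-1}\log n\to R<\infty$. The following hold for both FSDS and MI.*

*(a) If the partition is graded, $R>R_*$, $R\ne I$, and the terms detect $g$ at power $s(R)$, then the probability of success tends to one.*

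*(b) If the partition is graded, $0<R<R_*$ and $R\ne R_0$, then the probability of success stays bounded away from one as $p\to\infty$.*

*(c) For a crisp partition with the same term masses, the probability of success tends to zero whenever $R<R_{\rm crisp}$.*

*Proof.* (a) Take $d=p-1-k$. For $j>k$, $J_j$ is distributed as $J(U)$, where $U$ is the relevant group. For $j\le k$, it is distributed as $J(U^\circ)$, where $U^\circ$ consists of $k$ irrelevant features. By Theorem 1 and a union bound over $j$, it suffices to show that $\Lambda_s(U)<\Lambda_s(U^\circ)$.

The summands have the forms $\varphi_s(z+y,z-y)$ and $\varphi_s(z,z)$, with $z=\mathrm E\mu_u^s$ and $y=\mathrm E[g\mu_u^s]$. We show that the first is smaller whenever $y\ne0$. For MI this follows from strict concavity in $y$, and for FSDS with $s=1$ it is immediate.

For FSDS with $\gamma=1/s>1$, the ratio of the two is $\cos(\gamma\psi)/\cos^\gamma\psi$, where $\tan\psi=(|y|/z)\tan(\pi s/2)$. It equals 1 at $\psi=0$. Its logarithmic derivative is $\gamma(\tan\psi-\tan\gamma\psi)$, which is negative on $(0,\pi s/2)$.

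(b) If $R<R_0$, all $J_j$ vanish except with probability at most $pn^2\Pr(B>0)^{p-1}\to0$.

Otherwise apply Theorem 2 with features $k+2,\dots,p$ as background, $U=\{2,\dots,k+1\}$ and $U'=\{1,\dots,k\}$. If $B_j$ is the overlap in feature $j$, then

$$\Delta=(B_1-B_{k+1})\prod_{j=2}^kB_j.$$

Since $B$ is not constant and $|g|<1$, we have $\Pr(\Delta>0)>0$. By (5), $\Pr(J_1<J_{k+1})$ has a positive limit.

(c) For a crisp partition $\Pr(B>0)=\sum_\tau m_\tau^2$, so the first bound in (b) applies. □

The gain from fuzziness can be written exactly:

$$2(R_{\rm crisp}-R_*)=\log\frac{\sum_\tau(\mathrm E\sqrt{\mu_\tau})^2}{\sum_\tau m_\tau^2}+\frac{\mathrm E[B\log(1/B)]}{\mathrm EB}.$$

Both terms vanish for a crisp partition and are positive for a graded one.

### 4.4 A polynomial sample size

**Theorem 4 (fuzziness tuned to the dimension).** *Consider a pure interaction of order $k$, and let $\mu$ be any strong partition whose terms detect $g$ at power 1. Score the features with*

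$$\tilde\mu_\tau=(1-\theta)m_\tau+\theta\mu_\tau,\qquad\theta=p^{-1/4},$$

*which has the same term masses. If $p^{k+2}\le n\le\exp(p^{1/3})$, then backward ranking by FSDS or MI succeeds with probability $1-O(p^{-1/2})$.*

*Proof.* Write $\tilde\mu_\tau=m_\tau(1+\theta\eta_\tau)$, where $\eta_\tau$ is bounded and centred. Put $\chi=\sum_\tau m_\tau\mathrm E\eta_\tau^2$, which is positive because the terms detect $g$. In this proof $B$ and $Z$ refer to $\tilde\mu$, and $d=p-1$. Let $\bar J_j\ge J_j$ be the sum over all pairs in (6), and put $M=n^2Z(\frac12)^d=n^2(\mathrm EB)^d$.

*Reduction to pairs.* In one cell, let $a_*$ and $b_*$ be the largest memberships in the two classes. The cell contributes at least $\varphi(a_*,b_*)$ to $J_j$. Every other pair $(a,b)$ contributes to $\bar J_j$ at most $C(aa_*b)^{1/3}$ or $C(abb_*)^{1/3}$, whichever involves three distinct observations. Hence $\mathrm E(\bar J_j-J_j)\le Cn^3Z(\frac13)^d$.

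Taylor expansion gives $Z(s)=1-\frac12(1-s)\chi\theta^2+O(\theta^3)$. Therefore

$$\mathrm E(\bar J_j-J_j)\le CMn\,e^{-(\chi/12+o(1))\sqrt p}.\tag{11}$$

*Variance.* We have $B=1-O(\theta^2)$, so $\mathrm EB^2\le(1+C\theta^4)(\mathrm EB)^2$. Each pair contributes at most $CB^{\otimes d}$ and shares an observation with fewer than $2n$ pairs. Since $d\theta^4\le1$,

$$\operatorname{Var}\bar J_j\le CM^2/n.\tag{12}$$

*Difference of means.* We use the spectral representation [21]

$$\varphi(a,b)=\int a^{1/2+\mathrm i\omega}\,b^{1/2-\mathrm i\omega}\rho(\omega)\,d\omega.$$

Here $\rho=2/(\pi(1+4\omega^2))$ for FSDS and $\rho=2\operatorname{sech}(\pi\omega)/(1+4\omega^2)$ for MI. Put $D(\omega)=\sum_\tau|\mathrm E\tilde\mu_\tau^{1/2+\mathrm i\omega}|^2$ and $y_u(\omega)=\mathrm E[g\,\tilde\mu_u^{1/2+\mathrm i\omega}]$. For $j\le k<j'$, independence gives

$$\mathrm E\bar J_j-\mathrm E\bar J_{j'}=n^2\int D(\omega)^{d-k}\sum_u|y_u(\omega)|^2\rho(\omega)\,d\omega.$$

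Because $g$ integrates to zero in each coordinate, for $|\omega|\le1$,

$$y_u(\omega)=m_u^{-1/2+\mathrm i\omega}\big(\tfrac12+\mathrm i\omega\big)^k\theta^k\,\mathrm E[g\mu_u]+O(\theta^{k+1}).$$

Also $D(\omega)\ge D(0)(1-C\theta^2\omega^2)$, because $\log(\tilde\mu_\tau/m_\tau)=O(\theta)$. Restricting the nonnegative integrand to $|\omega|\le\theta$ shows that the difference of means is at least $c\theta^{2k+1}M$.

By (12), Chebyshev's inequality and a union bound, some $\bar J_j$ deviates from its mean by a quarter of this amount with probability at most $Cp/(n\theta^{4k+2})\le Cp^{-1/2}$. By (11) and Markov's inequality, some $\bar J_j-J_j$ exceeds a quarter of it with probability $O(e^{-c\sqrt p})$. Outside these events the ranking succeeds. □

### 4.5 Fuzzy-rough dependency

Now let $B$ be any measurable, symmetric and reflexive similarity with values in $[0,1]$, combined across features by the product t-norm. Let $B_{ij}$ be the resulting similarity, candidate included, between observation $i$ of class 1 and observation $j$ of class 0. With the Łukasiewicz implicator, the dependency degree [4] is $1-J/(2n)$, where

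$$J=\sum_i\max_jB_{ij}+\sum_j\max_iB_{ij}.$$

Define $K_\alpha$, $h_\alpha$, $R_0$ and $R_*$ from this $B$. Let $\beta(U)$ be the candidate's similarity between $U^1$ and $U^0$.

**Proposition 2 (the same transition).** *Assume that $\Pr(B>0)>0$, that $\log B$ is non-lattice on $\{B>0\}$, and that $B$ is not almost everywhere of the form $b(x)b(x')$. If $R_0<R<R_*$, the conclusions of Theorem 2 hold. On the nonempty interval $R_*<R<2R_*-\operatorname{Ent}h_1$, we have $J(U)/J(\emptyset)\to\mathrm E\beta(U)$ in probability.*

*Proof.* Proposition 1(b) holds with the same proof. Inequality (6) holds with $W_{ij}=2B_{ij}=2c_dV_{ij}\beta_{ij}$. Steps 1, 3 and 4 of the proof of Theorem 2 then apply in units of $c_d$, with every pair regular and $\Theta=2$.

For the second claim, put $G_d=n^2(\mathrm EB)^d$. The sum $\sum_{i,j}B_{ij}$ has mean $G_d\,\mathrm E\beta(U)$ and satisfies (4) with $K=K_1$, so it concentrates. For nonnegative $a_j$ and $0<\eta<1$,

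$$\sum_ja_j-\max_ja_j\le\sum_ja_j^{1-\eta}\Big(\sum_{l\ne j}a_l\Big)^\eta.$$

Conditioning on the common observation and applying Jensen's inequality gives

$$\mathrm E\Big(2\sum_{i,j}B_{ij}-J\Big)\le2G_d\,n^\eta\big(\mathrm EK_1^{1-\eta}h_1^\eta\big)^d.$$

The derivative of $\log\mathrm EK_1^{1-\eta}h_1^\eta$ at $\eta=0$ is $\operatorname{Ent}h_1-2R_*<-R$. So the bound is $o(G_d)$ for small $\eta$. □

## 5 The Low/Medium/High partition

*Design.* Let $P$ be uniform on $[0,1]$, with triangular terms centred at $0,\frac12,1$. The term masses are $\frac14,\frac12,\frac14$, as for the crisp partition cut at the midpoints. The interaction $g=\frac12\prod_{j\le k}\operatorname{sgn}(x_j-\frac12)$ is detected at every power, by the cell (High, …, High).

*The rates.* If $X$ and $X'$ lie in different halves of $[0,1]$, then $B$ is the square root of a product of two independent uniform variables. Conditionally, $\mathrm EB=\frac49$ and $\mathrm EB\log B=-\frac8{27}$.

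If they lie in the same half, then $B=\sin y$, where $y$ has density $\frac12\sin2y-y\cos2y$ on $[0,\pi/2]$. Integration by parts gives, conditionally, $\mathrm EB=\frac89$ and $\mathrm EB\log B=\frac23\mathcal G-\frac{19}{27}$, where $\mathcal G$ is Catalan's constant. Hence $R_0=0$ and

$$R_*=\tfrac12\log\tfrac32+\tfrac14\mathcal G-\tfrac38,\qquad r(s)=\log(1+s)-\frac s{1+s}+\frac{\log2}{1+2^{1/s-1}}.$$

**Table 1:** Rates for uniform features and three terms.

| Event | Rate | Sample size |
|---|---|---|
| Triangular scores begin to recover the interaction | $R_*=0.0567$ | $1.058^p$ |
| The power $s$ begins to rise above $\frac12$ | $r(\frac12)=0.3032$ | $1.354^p$ |
| Crisp scores fail at all lower rates | $R_{\rm crisp}=0.4904$ | $1.633^p$ |
| The triangular chance score falls from its maximum to zero | $I=0.5397$ | $1.716^p$ |

The crisp partition needs an exponent at least 8.6 times that of the triangular one. The chance level would have overstated the triangular exponent by a factor of 9.5.

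*A case in which fuzziness hurts.* Let $R_*<R\le r(\frac12)$. The relevant feature above with $k=1$ has $\Lambda_{1/2}=\frac{11}{18}$. An irrelevant feature with three equally likely crisp values has $\Lambda_{1/2}=\frac13$. By Theorem 1, the irrelevant feature is preferred with probability tending to one.

## 6 Discussion

A crisp joint score sees only pairs of observations that agree in every feature. A fuzzy score gives partial weight to near agreements, and the ranking becomes reproducible once that weight is spread over many pairs. The rate $R_*$ marks this point. It depends on the distribution of the overlap $B$, whereas the chance score is governed by the larger rate $I$.

Between these two rates a score is both saturated and informative. Its bias acts multiplicatively on the impurity: an irrelevant candidate multiplies $J$ by $\sum_u(\mathrm E\nu_u^s)^{1/s}$. As Section 5 shows, a comparison of candidates with different partitions can then be stable and wrong.

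*Limitations.* First, the background features are independent and identically distributed, and the classes are balanced. Second, the results are asymptotic, and subexponential factors may matter at moderate dimension. The rates $R_0$, $R_*$ and $I$ themselves are not treated. Third, the thresholds concern these scores; they are not lower bounds for all selection methods. Fourth, the partition in Theorem 4 has no fully typical value for any term, which weakens its linguistic meaning, and we do not claim that the exponent $k+2$ is optimal. Finally, Proposition 2 does not cover high rates or other t-norms.

## 7 Conclusion

For graded partitions and independent, identically distributed irrelevant features, we have found how joint FSDS and fuzzy mutual information compare candidates at every non-boundary exponential sample size. The threshold for recovering a detectable pure interaction is half the relative entropy of the normalised overlap, and it lies strictly below the crisp requirement. A fixed amount of fuzziness thus saves an exponential factor in sample size. Fuzziness that grows with the dimension makes a polynomial sample size sufficient.

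## A Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* (a) Each $\log z_\tau$ is convex, and at least one is strictly convex because the partition is graded. The same holds for the functions $\gamma\log z_\tau(1/\gamma)$. Their log-sum-exp, $\log Z(1/\gamma)$, is therefore strictly convex. Its derivative is

$$\sum_\tau q_\tau\big[\log z_\tau-s(\log z_\tau)'\big]=-r(s),\qquad s=1/\gamma.$$

(b) The derivative of $\operatorname{Ent}K_\alpha$ is $\alpha$ times the $K_\alpha$-variance of $\log B$, which is positive. As $\alpha\to0$, $K_\alpha$ tends boundedly to $\mathbf 1\{B>0\}/\Pr(B>0)$.

The difference $\operatorname{Ent}K_\alpha-2\operatorname{Ent}h_\alpha$ is a mutual information. It vanishes only if $B$ is a product $b(x)b(x')$. The nonnegative unit vectors $\sqrt{\mu(X)}$ would then span a line, so $\mu(X)$ would be constant.

(c) Each $w_\tau\otimes w_\tau$ has entropy $2\operatorname{Ent}w_\tau$. These densities are not all equal, so strict convexity of $y\log y$ gives the inequality. For $s=\frac12$, substitution gives $K=B/\mathrm EB$.

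(d) The first chain follows from (a)–(c). Since $B\le1$ and $\mathrm EB=\sum_\tau(\mathrm E\sqrt{\mu_\tau})^2>\sum_\tau m_\tau^2$, we also have $2R_*\le-\log\mathrm EB<2R_{\rm crisp}$. □

*Proof of Lemma 1.* Suppose first that $F_d=F$ is continuous and integrable, with a compactly supported Fourier transform. Fourier inversion, the substitution $\omega\mapsto\omega/\sqrt d$ and dominated convergence give the first claim. Applying it to a multiple of a Fejér kernel that dominates the indicator of $[0,1]$ gives the second.

By the second claim, the functionals $F\mapsto\sqrt d\,\mathrm EF(S_d+y)$ are uniformly bounded in the norm $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|F|$. In this norm $F_d\to F$, and the Fejér means of $F$ converge to $F$. The general case follows. □
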